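# Direct Estimation of Envelope Hessian Matrices and Coloring of Interval Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a symmetric matrix $A$ with nonzero diagonal which is dense within its envelope. If its wavefront is $\omega$, then substitution determines $A$ from $\omega$ products $Ad$. Coleman and Moré showed that direct methods based on partitions of the columns can need $2\omega-1$ products. We prove that the worst case over this class of matrices is $3\omega-\Theta(\log\omega)$. The lower bound holds even if the groups of columns overlap, and the upper bound is achieved by a partition computable in polynomial time. In graph theory terms, the largest star chromatic number of a graph of pathwidth $k$ is $3k-\Theta(\log k)$. Thus the known upper bound $3k+1$ has the correct leading term, but exceeds the truth by an unbounded amount. We also prove that deciding whether $p$ products suffice for a direct method is NP-complete on these matrices when $p$ is part of the input.

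## 1. Introduction

A Newton-type method for minimizing a function of many variables can obtain its Hessian matrix $A$ from differences of gradients, each of which approximates a product $Ad$. When the positions of the nonzeroes are known, a few products may be enough. A *direct* method finds each nonzero from a single component of a single product. A *substitution* method also subtracts entries found earlier, and so may propagate errors. We ask how many more products must be spent to avoid substitution.

We study this question for the structures used in variable band, or skyline, storage. A symmetric matrix with nonzero diagonal is an *envelope matrix* if $a_{ij}\ne0$ and $i\le k\le j$ imply $a_{kj}\neq0$. Its *wavefront* $\omega$ is the largest number of nonzeroes in a row of its upper triangular part, diagonal included. For example,

$$A=\begin{pmatrix}\times&\times&&&&\\ \times&\times&&\times&&\times\\ &&\times&\times&&\times\\ &\times&\times&\times&\times&\times\\ &&&\times&\times&\times\\ &\times&\times&\times&\times&\times\end{pmatrix}$$

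is an envelope matrix with $\omega=3$. The adjacency graphs of envelope matrices are the interval graphs, and $\omega$ is the size of a largest clique.

Powell and Toint [1979] introduced direct and substitution methods which use symmetry. Coleman and Moré [1982] expressed their costs through the adjacency graph $G$. The best direct method based on a partition of the columns needs $\chi_\sigma(G)$ products, where $\chi_\sigma$ is the symmetric chromatic number, now called the star chromatic number. The best triangular substitution method needs $\chi_\tau(G)$ products, and this equals $\omega$ for an envelope matrix. They proved that $\chi_\sigma=2\omega-1$ for long band matrices, and asked whether $\chi_\sigma/\chi_\tau$ is always less than 2. They also gave an example in which overlapping groups of columns do better than any partition.

For general graphs the ratio is unbounded: Albertson, Chappell, Kierstead, Kündgen, and Ramamurthi [2004] found graphs of treewidth $k$ with $\chi_\sigma=\binom{k+2}{2}$. For graphs of pathwidth $k$, on the other hand, Dujmović, Joret, Kozik, and Wood [2016] proved that $\chi_\sigma\le3k+1$. For envelope matrices this reads $\chi_\sigma\le3\omega-2$. To our knowledge, no bounds with a leading coefficient better than 2 from below or 3 from above have been given.

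We determine the leading coefficient and the order of the next term. Let $\kappa(G)\le\chi_\sigma(G)$ be the least number of products used by any direct method, with overlapping groups allowed.

**Theorem 1.1.** Let $\omega\ge1$.

a) There is an interval graph $G$ with clique number $\omega$ such that
$$\kappa(G)\ge3\omega-2-\lceil\log_2\omega\rceil .$$

b) Every interval graph $G$ with clique number at most $\omega$ satisfies
$$\chi_\sigma(G)\le3\omega-2-\lfloor\log_{29}\omega\rfloor ,$$
and a symmetric coloring within this bound can be found in polynomial time.

Hence the supremum of $\chi_\sigma/\chi_\tau$ over envelope matrices is exactly 3, and overlapping groups do not lower it. The graphs of pathwidth at most $k$ are the subgraphs of interval graphs with clique number at most $k+1$, so their largest star chromatic number is $3k-\Theta(\log k)$.

Section 2 translates the problem into the language of intervals. Section 3 constructs the examples for part a). Sections 4 and 5 describe and analyze the algorithm for part b).

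Section 6 concerns complexity. Coleman and Moré proved that symmetric coloring is NP-complete on bipartite graphs. Efficient algorithms are known for cographs (Lyons [2011]), and for small numbers of colors on some classes of chordal graphs (Benítez-Bobadilla et al. [2026]). We prove NP-completeness on interval graphs, with the number of colors as part of the input. We know of no earlier hardness result for this class.

## 2. Direct Determination of Envelope Matrices.

Let $A$ be a symmetric matrix with nonzero diagonal, and let $G=(V,E)$ be its adjacency graph. Write $N[u]$ for the set consisting of $u$ and its neighbors. The support of a direction $d$ is a *group* $C\subset V$. Component $u$ of $Ad$ involves the entry $a_{uv}$ alone precisely when $C\cap N[u]=\{v\}$.

**Definition.** Given a list of groups, $u$ *reads* $v$ if $C\cap N[u]=\{v\}$ for some group $C$. The list is a *direct covering* if every vertex reads itself and, for every edge, one endpoint reads the other. The least number of groups in a direct covering is $\kappa(G)$.

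A *symmetric coloring* is a proper coloring in which no path on four vertices has only two colors, and $\chi_\sigma(G)$ is the least number of colors in such a coloring. By Theorem 2.2 of Coleman and Moré [1982], a partition of $V$ is a direct covering if and only if its parts are the color classes of a symmetric coloring.

Now let $A$ be an envelope matrix, and let the first nonzero of column $j$ lie in row $f_j$. Then $a_{ij}\ne0$ if and only if $[f_i,i]$ meets $[f_j,j]$. Conversely, any family of intervals, numbered in order of right ends, gives an envelope matrix.

From now on $V$ is a finite family of intervals of integers, with repetitions allowed, and two members are adjacent if they meet. The ends of $v$ are $l(v)$ and $r(v)$. The *load* of a family at a point is the number of its members containing that point. The largest load of $V$ is $\omega$.

A proper coloring is *triangular* if, in some ordering of the vertices, the earlier neighbors of each vertex have distinct colors. When intervals are ordered by left ends, the earlier neighbors of each interval form a clique. Coloring greedily in this order shows that $\chi_\tau(G)=\omega$.

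We shall build direct coverings by first deciding which endpoint of each edge is to read the other. This is the idea behind the symmetric completions of Coleman and Moré and the orientations of Albertson et al.

**Definition.** Let $D$ be an orientation of some of the edges. A *link* between distinct intervals $u$ and $v$ is an interval $z\in V$ which meets both, and which either is one of them or has an arc to one of them. If a link exists, $u$ and $v$ *conflict*. A set of pairwise conflicting intervals is a *$D$-clique*.

**Lemma 2.1.** Let $U\subset V$, and assume that every $D$-clique in $U$ has at most $p$ members. Then $U$ can be partitioned in polynomial time into at most $p$ groups so that each $v\in U$ is read by itself and by every $z$ with an arc $z\to v$.

**Proof:** Write $u\prec v$ if $r(u)<l(v)$ and $u,v$ do not conflict. Suppose that $u\prec v\prec w$. A link between $u$ and $w$ would have an arc to one of them and would meet $v$, which is impossible. Thus $\prec$ is a partial order, and its antichains are the $D$-cliques.

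By the theorem of Dilworth [1950], a finite partial order with no antichain larger than $p$ can be partitioned into at most $p$ chains, and these can be found by bipartite matching. Take the chains of $U$ as groups. If $z=v$ or $z\to v$, then every member of $N[z]$ other than $v$ conflicts with $v$. Hence the group of $v$ meets $N[z]$ only in $v$. ■

A *block* is a set of identical intervals. We say that a block $P$ reads a block $Q$ if every member of $P$ reads every member of $Q$.

**Lemma 2.2.** In a direct covering every block reads itself, and if two blocks meet then one of them reads the other.

**Proof:** The members of a block have the same set $N[u]$, so they read the same vertices. This gives the first assertion. If some $v\in Q$ is not read by the members of $P$, then $v$ reads all of $P$, and hence so does every member of $Q$. ■

## 3. A Lower Bound for Direct Methods.

Lemma 2.2 implies that in a path of blocks some block reads all of its neighbors. We choose the sizes of the blocks so that this is expensive wherever it happens.

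Let $G_1$ be a single interval. For $\omega\ge2$ set $k=\lfloor\omega/2\rfloor$ and

$$(w_1,\ldots,w_{2k})=(1,2,\ldots,k,k,\ldots,2,1),\qquad w_0=w_{2k+1}=0 .$$

Take long intervals $I_1,\ldots,I_{2k}$ with $r(I_i)=l(I_{i+1})$. For each $i$, the family $G_\omega$ contains a block $B_i$ of $w_i$ copies of $I_i$, and a copy $S_i$ of $G_{\omega-w_i}$ placed in the interior of $I_i$. The load at an end of $I_i$ is at most $2k\le\omega$, and the largest load in its interior is $\omega$. Thus $G_\omega$ has clique number $\omega$.

**Theorem 3.1.** $\kappa(G_\omega)\ge3\omega-2-\lceil\log_2\omega\rceil$.

**Proof:** We use induction on $\omega$, the case $\omega=1$ being clear. Consider a direct covering of $G_\omega$ with $p$ groups. Let $i$ be the least index such that $B_i$ reads $B_{i+1}$, or let $i=2k$ if there is none. By Lemma 2.2, $B_i$ reads itself and each neighboring block in the path.

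Thus a vertex $u\in B_i$ reads $w_{i-1}+w_i+w_{i+1}$ vertices of these blocks, each through a different group. Since $S_i\subset N[u]$, none of these groups meets $S_i$. The groups which do meet $S_i$, when intersected with $S_i$, form a direct covering of $S_i$. Hence

$$p\ge w_{i-1}+w_i+w_{i+1}+\kappa(G_{\omega-w_i}).$$

If $i\notin\{k,k+1\}$ then $w_{i-1}+w_i+w_{i+1}=3w_i$, and the induction hypothesis gives
$$p\ge3\omega-2-\lceil\log_2(\omega-w_i)\rceil .$$
Otherwise the sum is $3w_i-1$ and $\omega-w_i=\lceil\omega/2\rceil$. The result then follows from $\lceil\log_2\lceil\omega/2\rceil\rceil=\lceil\log_2\omega\rceil-1$. ■

This proves Theorem 1.1a. For instance, $G_6$ is the graph of a matrix of order 288 which substitution determines with 6 products, while every direct method needs at least 13.

The order of $G_\omega$ grows exponentially, but a ratio near 3 does not require the order to be exponential in the wavefront. If every interval of a fixed $G_\omega$ is repeated $t$ times, the same proof gives $t$ times the bound of Theorem 3.1. The order and the wavefront are also multiplied by $t$.

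## 4. An Algorithm for Symmetric Coloring.

The bound $3\omega-2$ comes from removing, one at a time, path-like layers which lower the clique number and cost three colors each. This idea is used by Dujmović et al. [2016], and it goes back to the on-line coloring algorithm of Kierstead and Trotter [1981]. We shall choose the layers with more care, and then reverse a few arcs so as to save one color.

Let $H_1=V$ have load at most $\omega$, and let $m<\omega$. Suppose that $j\le m$ and that $H_j$ has load at most $\omega-j+1$. Call a point *tight* if the load of $H_j$ there equals this bound. A *level* is a possibly empty subfamily $L_j\subset H_j$, with distinct points $\pi(y)\in y$ assigned to its members as *markers*, such that

(4.1) every tight point lies in a member of $L_j$, and every marker is tight;

(4.2) no interval of $H_j$ contains two markers of $L_j$.

Then $H_{j+1}=H_j\setminus L_j$ has load at most $\omega-j$.

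We order each level by its markers. By (4.2), a member lies strictly between the markers of its predecessor and its successor. Thus left ends and right ends both increase along a level, and only consecutive members can meet. Since markers are tight, the bound on the load of $H_h$ gives the following fact.

(4.3) If $x$ is a marker of $L_j$ and $h<j$, then at most $j-h$ members of $L_h\cup\cdots\cup L_{j-1}$ contain $x$.

The *forward* rule builds a level by repeatedly taking the leftmost uncovered tight point as a marker, and choosing an interval of $H_j$ through it with the largest right end. The *backward* rule is its mirror image. Both rules give (4.1) and (4.2).

Let $U=L_1\cup\cdots\cup L_m$. Define an orientation $D$ of all edges with an endpoint in $U$ as follows. If $v\in L_j$ and $z$ meets $v$, then $z\to v$ when $z\in H_{j+1}$ or when $z$ is the predecessor of $v$ in $L_j$. It follows that

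(4.4) every link between two members of $H_j$ belongs to $H_j$.

A link between two members of $L_j$ contains the markers of all members between them. By (4.2) and (4.4), a $D$-clique therefore has at most three members in each level, and if it has three then they are consecutive. With $m=\omega-1$, Lemma 2.1 and one further color for $H_\omega$ give the known bound

$$\chi_\sigma(G)\le3\omega-2. \tag{4.5}$$

For the rest of this section assume that

$$\omega=m+e,\qquad e\ge1,\qquad m\ge27e+1. \tag{4.6}$$

Divide the indices $2,\ldots,27e+1$ into three *stages* $J_0,J_1,J_2$, each of $9e$ consecutive indices. The first $7e$ indices of a stage are its *head*, and the last $2e$ are its *tail*.

**Algorithm.**

a) Build $L_1=\{y_1,\ldots,y_k\}$ by the backward rule. Put $\pi_s=\pi(y_s)$ and $o_s=l(y_s)$, with $\pi_s=-\infty$ for $s<1$.

b) For $j=2,\ldots,m$, build $L_j$ by the forward rule. If $j$ lies in a stage $J_c$, apply c) and d) before forming $H_{j+1}$.

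c) Call $y\in L_j$ *protected* if $\pi_{s-2}<\pi(y)<o_s$ for some $s\in\{1,\ldots,k\}$ with $s\equiv c\pmod 3$.

d) Examine $L_j$ from right to left. Let $y$ be unprotected, with current successor $y'$. If some interval of $H_j$ contains $[\pi(y),l(y')]$ and begins before $y$, replace $y$ by such an interval with the least left end. Keep the same marker.

In step d), the new interval and $y'$ together cover $y$. Hence (4.1) and (4.2) remain true.

Call a $D$-clique in $U$ *full* if it has $3m$ members. Given a full clique, let $X_j,Y_j,Z_j$ be its members in $L_j$, from left to right, and put

$$a_j=r(X_j),\qquad\alpha_j=\min_{i\ge j}a_i,\qquad\gamma_j=\max_{i\ge j}l(Z_i),\qquad\alpha_0=\alpha_1 .$$

The sequence $\alpha_j$ is nondecreasing, and

$$\alpha_j\le a_k<\pi(Y_k)<l(Z_k)\le\gamma_j,\qquad j\le k. \tag{4.7}$$

The *site* of the clique is the index $s$ with $Y_1=y_s$. The next two lemmas show that full cliques have a rigid form.

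**Lemma 4.1.** For a full clique with site $s$ the following hold.

a) For each $j$, some $z_j\in H_j$ contains $[\alpha_{j-1},\gamma_j]$.

b) If $i\le j$ then $\pi(X_j)<l(Y_i)$.

c) For each $j$, $\ \pi_{s-2}<\pi(X_j)<o_s<\pi(Y_j)<\pi_{s+1}$. In particular, the site determines the clique.

**Proof:** Choose $h\ge\max(1,j-1)$ with $a_h=\alpha_{j-1}$, and $k\ge j$ with $l(Z_k)=\gamma_j$. The intervals $X_h$ and $Z_k$ are disjoint, and a link $z_j$ between them contains $[\alpha_{j-1},\gamma_j]$. If $z_j\to Z_k$ then $z_j\in H_k$. If $z_j\to X_h$ then $z_j\in H_{h+1}$, because the predecessor of $X_h$ does not reach $Z_k$. In both cases $z_j\in H_j$, which proves a).

By (4.7), $z_j$ contains $\pi(Y_k)$ for all $k\ge j$. Thus (4.2) gives $\pi(X_j)<\alpha_{j-1}$.

Assertion b) is clear when $j=i$. Fix $i$, and suppose that $j>i$ is the least index with $x=\pi(X_j)\ge l(Y_i)$. Let $h\ge i$ be the least index with $\alpha_h\ge x$. Since $x<\alpha_{j-1}$, we have $h<j$. For $h\le k<j$,
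$$\pi(X_k)<l(Y_i)\le x\le\alpha_h\le a_k ,$$
so $x$ lies in each of $X_h,\ldots,X_{j-1}$.

If $h=i$, then $x$ also lies in $Y_i$. If $h>i$, then $\alpha_{h-1}<x\le\alpha_h$, so $x\in z_h$. Since $z_h$ contains $\pi(Y_k)$ for all $k\ge h$, it is none of the $X_k$, and by (4.2) it is not in $H_j$. In either case $j-h+1$ members of $L_h\cup\cdots\cup L_{j-1}$ contain $x$, contrary to (4.3). This proves b).

For c), note that $z_1$ contains $\pi_s$. Hence $\gamma_1<\pi_{s+1}$, and the backward rule gives $o_s\le l(z_1)\le\alpha_1$. With b) and (4.7) this yields
$$\pi(X_j)<o_s\le a_j<\pi(Y_j)<\pi_{s+1}.$$
Finally, $X_j$ contains $o_s>\pi_{s-1}$, so (4.2) for $L_1$ implies that $\pi(X_j)>\pi_{s-2}$. ■

The *stage of a full clique* with site $s$ is the stage $J_c$ with $c\equiv s\pmod3$.

**Lemma 4.2.** For a full clique with stage $J$ the following hold.

a) If $j\in J$, $z\in H_j$, and $l(z)\le\pi(X_j)$, then $r(z)\le a_j$.

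b) If $j\in J$, $z\in H_j$, and $r(z)\ge l(Z_j)$, then $l(z)\ge l(Y_j)$. In particular, $l(Y_j)\le\alpha_j$.

c) If $i\le j$ both lie in $J$, then $a_i<\pi(Y_j)$.

d) A point $x\le\alpha_{\max J}$ lies in $X_i\cap Y_i=[l(Y_i),a_i]$ for at most $e$ indices $i\in J$.

**Proof:** For $j\in J$, Lemma 4.1c shows that $X_j$ is protected and $Y_j$ is not. Thus a) follows from the forward rule, and b) follows from step d) of the algorithm. For the last assertion of b), take $z=z_j$.

To prove c), fix $i$ and suppose that $j>i$ is the least index in $J$ with $x=\pi(Y_j)\le a_i$. For $i\le k<j$ we have
$$l(Y_k)\le\alpha_k\le a_j<x\le a_i<\pi(Y_k).$$
Hence $x$ lies in $Y_i,\ldots,Y_{j-1}$ and in $X_i$, contrary to (4.3).

For d), suppose that there are $g>0$ such indices, and let $i$ be the least. We claim that each $L_k$ with $k\ge i$ covers $x$. By Lemma 4.1b, $\pi(X_k)<l(Y_i)\le x$. If $k>\max J$, then $x\le a_k$, so $x\in X_k$. If $k\in J$, then $X_k$ meets $Y_k$ by b), and $x\le a_i<\pi(Y_k)$ by c), so $x\in X_k\cup Y_k$. This proves the claim.

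The load of $H_i$ at $x$ is therefore at least $m-i+1+g$. Since it is at most $\omega-i+1$, we obtain $g\le e$. ■

## 5. The Symmetric Chromatic Number of Interval Graphs.

We now destroy every full clique by reversing fewer than $e$ arcs for each. The reversals create new conflicts, but we show that a clique which uses a new conflict is short of members in many levels.

Assume (4.6), and consider a full clique with stage $J$. Among the first $e$ indices of the tail of $J$ there is a $j$ with $\alpha_j<\alpha_{j+1}$. Otherwise $e+1$ of the points $\alpha_i\in X_i\cap Y_i$ would coincide, contrary to Lemma 4.2d. Fix such a $j$ and put

$$q=\alpha_j=a_j .$$

We have $q\in Y_j$, and Lemma 4.1b gives $q\in X_i$ for all $i\ge j$. By Lemma 4.2d there is a least $t>j$ with $q\notin Y_t$, and $t\le j+e$. Thus $t$ lies in the tail of $J$, and $l(Y_t)>q$ by (4.7). Call $X_j$ the *pivot* of the clique, and put

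$$F=\{Y_{j+1},\ldots,Y_{t-1}\},\qquad|F|\le e-1 .$$

Each member of $F$ contains $q$, so it has an arc to the pivot in $D$. Let $D'$ be obtained from $D$ by reversing these arcs, for all full cliques at once. Pivots are protected and members of the sets $F$ are not. Hence no arc of $D$ leaving a pivot is reversed.

**Lemma 5.1.** Under (4.6), every $D'$-clique in $U$ has at most $3m-1$ members.

**Proof:** Let $D_0=D\cap D'$. We first show that no full clique is a $D_0$-clique. In the notation above, suppose that $z$ is a $D_0$-link between the disjoint intervals $X_j$ and $Z_t$. Then $z$ contains $[q,l(Z_t)]$. Since $l(Y_t)>q$, Lemma 4.2b gives $z\notin H_t$. Hence $z$ has no arc to $Z_t$, so $z\to X_j$.

The predecessor of $X_j$ ends before $q$, so $z\in L_i$ with $j<i<t$. The only members of $L_i$ containing $q$ are $X_i$ and $Y_i$, and $X_i$ does not reach $Z_t$ by Lemma 4.2c. Thus $z=Y_i\in F$. But the arc from $Y_i$ to $X_j$ was reversed, a contradiction. Since every $D_0$-clique is a $D$-clique, a $D_0$-clique in $U$ has at most $3m-1$ members.

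Now let $K\subset U$ be a $D'$-clique with two members $u,v$ which do not conflict in $D_0$. Then $u$ and $v$ are disjoint. After exchanging their names if necessary, there is a full clique, for which we again use the notation above, such that $v\in F$ and $u$ meets the pivot $X_j$.

We have $u\in L_k$ with $k\ge j$, for otherwise $X_j\to u$ would be an arc of $D_0$. Since $l(u)\le q\in v$, we also have $r(u)<q\le a_k$. Thus $u$ precedes $X_k$ in $L_k$, and Lemma 4.1b gives

$$r(u)<\pi(X_k)<l(Y_i),\qquad i\le j. \tag{5.1}$$

If $i$ is in the head of $J$, then (4.4) for $H_i$ remains true in $D'$, because both ends of a reversed arc have their levels in the same tail. Also $l(Y_i)\le\alpha_i\le q$, so by Lemma 4.2d at most $e$ indices of the head have $a_i\ge q$. Let $I$ be the set of the remaining indices of the head. Then $|I|\ge6e$.

Let $i\in I$, and let $W_i$ be the predecessor of $X_i$, if there is one. We claim that

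$$K\cap L_i\subset\{W_i,X_i,Y_i\}. \tag{5.2}$$

Indeed, a link from $u$ to $Z_i$, or to a later member of $L_i$, would contradict (5.1) and Lemma 4.2b. Next, $r(v)\ge q>a_i$, so Lemma 4.2a gives $l(v)>\pi(X_i)$. A link from $v$ to a member of $L_i$ before $W_i$ would therefore contain the markers of both $W_i$ and $X_i$, contrary to (4.2). This proves (5.2).

Let $S$ be the set of $i\in I$ with $|K\cap L_i|=3$. We claim that $l(Y_h)\le a_i$ for all $h,i\in S$. If $h\le i$, then $l(Y_h)\le\alpha_h\le a_i$. If $h>i$, then a link between $W_i$ and $Y_h$ lies in $H_i$ and begins before $\pi(X_i)$, so it ends by $a_i$ according to Lemma 4.2a. This proves the claim.

If $S$ is not empty, the point $\min_{i\in S}a_i<q$ therefore lies in $X_i\cap Y_i$ for every $i\in S$. By Lemma 4.2d, $|S|\le e$. Hence at least $5e$ levels contain at most two members of $K$.

Let $F^*$ be the union of the sets $F$ over all full cliques. Every new arc ends in $F^*$, so $K\setminus F^*$ is a $D$-clique and has at most three members in each level. It follows that

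$$|K\setminus F^*|\le3m-5e. \tag{5.3}$$

Finally, suppose that $w,w'\in K$ belong to the sets $F$ of sites $s<s'$. By Lemma 4.1c, $\pi(w)<\pi_{s+1}$ and $\pi(w')>\pi_{s'-1}$. The intervals $w$ and $w'$, with a link between them if they are distinct, thus cover $\pi_{s+1},\ldots,\pi_{s'-1}$. Each covers at most one of these points, so $s'-s\le4$. Hence $K$ meets at most five of the sets $F$, and $|K\cap F^*|\le5(e-1)$. Together with (5.3) this gives $|K|\le3m-5$. ■

**Theorem 5.2.** If $G$ is an interval graph with clique number at most $\omega$, then a symmetric coloring of $G$ with at most $3\omega-2-\lfloor\log_{29}\omega\rfloor$ colors can be found in polynomial time.

**Proof:** For $\omega<29$ use (4.5). Otherwise put $e=\lfloor\omega/29\rfloor$ and $m=\omega-e\ge28e$, so that (4.6) holds. Lemmas 2.1 and 5.1 partition $U$ into at most $3m-1$ groups. With these groups every vertex of $U$ reads itself, and every edge with an endpoint in $U$ is read.

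The family $H_{m+1}$ has load at most $e$, and we partition it by induction. The two partitions together form a direct covering. The number of groups is at most
$$3m-1+3e-2-\lfloor\log_{29}e\rfloor=3\omega-2-\lfloor\log_{29}\omega\rfloor .$$
By Lemma 4.1c there is only one candidate for a full clique at each site, so all steps take polynomial time. ■

This completes the proof of Theorem 1.1.

## 6. The Complexity of Direct Determination.

An optimal substitution method for an envelope matrix is found by greedy coloring. We now show that finding an optimal direct method is hard. The reduction assigns weighted incidences to one of their two ends, in the manner of the hardness proof for graph balancing by Ebenlendr, Krčál, and Sgall [2014].

**Theorem 6.1.** Given an interval graph $G$ and an integer $p$, it is NP-complete to decide whether $\chi_\sigma(G)\le p$. It is also NP-complete to decide whether $\kappa(G)\le p$.

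**Proof:** Both problems are in NP. Take an instance of satisfiability with $m\ge1$ nonempty clauses. We construct $G$ and $p$ so that satisfiability implies $\chi_\sigma(G)\le p$, and $\kappa(G)\le p$ implies satisfiability.

A *constraint* is either a clause or the pair of literals of a variable. Number the literals $a=1,2,\ldots$ and the constraints $b=1,2,\ldots$, and let $n_b$ be the number of literals in constraint $b$. List the pairs with $a$ in $b$ as $(a_i,b_i)$, $1\le i\le N$, in order of increasing $b$ and, for equal $b$, of decreasing $a$. Put $w_i=m$ if $b_i$ comes from a variable, and $w_i=1$ if it is a clause.

The formula is satisfiable if and only if there is a set $T$ of indices such that

$$\text{every constraint is } b_i \text{ for some } i\in T,\qquad\sum_{i\in T,\ a_i=a}w_i\le m\ \text{ for every } a. \tag{6.1}$$

Indeed, a satisfying assignment lets us select the false literal of each variable and one true literal of each clause. Conversely, given $T$, make false one selected literal of each variable. By (6.1), no clause selects such a literal.

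Let $M=1+\sum_iw_i$. For each $i$ take the following four blocks.

| Block | Side | Interval | Copies |
|---|---|---|---|
| $P_i$ | left | $[-2a_i,\ i]$ | $1$ |
| $P_i'$ | left | $[-2a_i+1,\ i]$ | $M$ |
| $Q_i$ | right | $[i,\ N+2b_i]$ | $w_i$ |
| $Q_i'$ | right | $[i,\ N+2b_i-1]$ | $M$ |

A left block of index $k$ meets a right block of index $i$ exactly when $i\le k$. The points $0$, $-2a$, and $N+2b$ are *test points*, with allowances

$$\mu(0)=M-1,\qquad\mu(-2a)=m+\sum_{a_i>a}w_i,$$
$$\mu(N+2b)=n_b-1+(M+1)\,|\{i:b_i>b\}| .$$

Let $\lambda(x)$ be the load of the blocks in the table at $x$. Let $p$ be the larger of the total size of these blocks and the maximum of $\lambda(x)+\mu(x)$ over test points. Complete $G$ by adding $p-\lambda(x)-\mu(x)$ singletons $\{x\}$ at each test point $x$. The construction has polynomial size.

Suppose first that $G$ has a direct covering with at most $p$ groups. For a test point $x$, let $R(x)$ be the set of intervals of the opposite side which are read by an interval containing $x$. Here the opposite side is the right if $x\le0$, and the left if $x>N$. We claim that

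$$|R(x)|\le\mu(x). \tag{6.2}$$

For each $z$ which contains $x$ or belongs to $R(x)$, choose a reader containing $x$, and a group through which it reads $z$. For any two such intervals, one of the two readers meets both. This is clear if one of the intervals contains $x$. Otherwise, take the reader which extends farther toward the opposite side. The chosen groups are therefore distinct. Since $p-\mu(x)$ intervals contain $x$, (6.2) follows.

We now apply (6.2) and Lemma 2.2 at each kind of test point. At $0$, we find that no left block reads a block $Q_i'$. Hence $Q_i'$ reads $P_i$ and $P_i'$.

It follows that $R(N+2b)$ contains $P_i\cup P_i'$ whenever $b_i>b$. This leaves room for only $n_b-1<M$ other intervals. Thus for every $i$ with $b_i=b$ the block $P_i'$ reads $Q_i$, and for at least one such $i$ the block $P_i$ reads $Q_i$.

Let $T$ be the set of all $i$ such that $P_i$ reads $Q_i$. Then $R(-2a)$ contains $Q_i$ when $a_i>a$, and also when $a_i=a$ and $i\in T$. Hence (6.2) implies (6.1).

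Conversely, suppose that $T$ satisfies (6.1). Define an orientation $D$ by the following rules, breaking ties arbitrarily.

a) Singletons have arcs to the left and right intervals containing them. Edges between singletons are oriented arbitrarily.

b) Between left intervals, the arc leaves the one with the larger left end. Between right intervals, it leaves the one with the smaller right end.

c) Between a left block of index $k$ and a right block of index $i\le k$, the arcs go from right to left in three cases: the right block is $Q_i'$; or $b_i<b_k$; or $i=k\notin T$ and the left block is $P_k$. Otherwise they go from left to right.

A $D$-clique without singletons has at most $p$ members. If a $D$-clique contains a singleton $\{x\}$, then each of its members contains $x$ or receives an arc from an interval containing $x$. It suffices to show that at most $\mu(x)$ intervals avoid $x$ and receive such an arc. By a) and b), these intervals belong to the opposite side.

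For $x=0$, they all lie in blocks $Q_i$, so there are at most $M-1$ of them.

For $x=-2a$, an arc from a left block of index $k$ to $Q_i$ requires $b_i=b_k$ and $i\le k$, so that $a_i\ge a_k\ge a$. If $a_i=a$, then $i=k$, the left block is $P_i$, and $i\in T$. By (6.1) the total is at most $\mu(-2a)$.

For $x=N+2b$, an arc from a right block of index $i$ to a left block of index $k$ has $b_k\ge b_i\ge b$. If $b_k=b$, then the arc goes from $Q_k$ to $P_k$ and $k\notin T$. By (6.1) there are at most $n_b-1$ such indices, so the total is at most $\mu(N+2b)$.

Lemma 2.1 now gives $\chi_\sigma(G)\le p$. ■

## 7. Concluding Remarks.

Band matrices are not the worst envelope matrices for direct estimation. The cost of avoiding substitution can approach a factor of 3, whether or not groups overlap, and in the worst case the saving below $3\omega$ products has order $\log\omega$.

We have not determined the coefficient of the logarithm. The base 29 in Theorem 5.2 was chosen to keep the proof short, and we do not know whether the base 2 in Theorem 3.1 is the correct one. It would also be useful to know how well $\chi_\sigma$ can be approximated on interval graphs. Since $\chi_\sigma\ge\omega$, a factor of 3 is available, while Theorem 6.1 excludes only an exact polynomial algorithm, unless P = NP.
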